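# A Consistency Theory for Kernel Recursive Feature Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear support vector machine version of recursive feature elimination (RFE), with the original score of Guyon, Weston, Barnhill and Vapnik. Earlier consistency theory concerns a modified score. For a fixed product kernel, we prove that the original algorithm recovers the relevant variables of every regular problem if and only if the univariate RKHS contains the constants. Hence the Laplace kernel is consistent at every bandwidth, even with dependent features and pure interactions, and the Gaussian kernel is inconsistent at every bandwidth. Both kernels are consistent when the bandwidth shrinks at a suitable rate.

## 1 Introduction

Recursive feature elimination [1] is among the most widely used methods of variable selection. It alternates two steps: (i) *fit* a support vector machine (SVM), and (ii) *delete* a feature, using a score computed from the dual coefficients without refitting.

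Let $(X^a,Y^a)_{a\le n}$ be independent copies of $(X,Y)\in[0,1]^d\times\{-1,1\}$. For a set $A$ of active features, let $K_A(x,x')=\prod_{j\in A}k(x_j,x_j')$, with reproducing kernel Hilbert space (RKHS) $H_A$. The SVM solves

$$\min_{f\in H_A,\ b\in\mathbb R}\ \frac1n\sum_{a=1}^n L\big(Y^a(f(X^a)+b)\big)+\lambda\|f\|^2, \tag{1.1}$$

where $L$ is the hinge loss $(1-u)_+$ or the squared hinge loss $(1-u)_+^2$. Write the solution as $\hat f=\sum_a\alpha_aK_A(X^a,\cdot)$. Up to a factor $1/2$, the score of [1] is

$$c_i=\sum_{a,a'}\alpha_a\alpha_{a'}\,(K_A-K_{A\setminus i})(X^a,X^{a'}). \tag{1.2}$$

RFE starts from $A=\{1,\dots,d\}$, deletes a feature with the smallest score, and repeats.

For a linear SVM the score is a squared weight. For a nonlinear kernel it can be negative, and its statistical meaning is unclear. Dasgupta, Goldberg and Kosorok [2] pointed out that the method had no rigorous theory, and they replaced its score in order to prove consistency. To our knowledge, the question for the original algorithm has remained open:

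> If only the features in $S$ matter, does RFE with the score (1.2) delete all other features first, with probability tending to one?

### 1.1 Overview of Main Results

- (*Constants Decide Consistency*, Sections 4 and 5.1). For a fixed kernel and either loss, RFE is consistent on all regular distributions exactly when the RKHS of $k$ contains the constant function (Corollary 7). Regularity requires that the noise features range over $[0,1]$ and that some Bayes function is smooth enough. It requires neither independence nor main effects.

- (*The Laplace Kernel Succeeds*, Section 4). The Laplace kernel meets this condition at every bandwidth. For squared hinge loss and independent noise, a suitable bandwidth also allows polynomially many features (Theorem 5).

- (*The Gaussian Kernel Fails*, Section 5.2). The Gaussian kernel meets the condition at no bandwidth. For squared hinge loss, it fails already with three independent uniform features and a quadratic regression function (Theorem 8).

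- (*Shrinking Bandwidths Restore Consistency*, Section 6). With suitably shrinking bandwidths, both kernels rank features by the total Sobol' indices of the Bayes function (Theorem 10). This covers hinge loss with classes that touch.

### 1.2 Related Work

- (*Feature elimination*). Rakotomamonjy [3] compared several SVM scores experimentally. Aksu et al. [4] examined the shortcomings of (1.2) as a margin criterion. The closest theory is [2], which proves consistency when features are ranked by the increase in regularized risk after refitting. That method uses order $d^2$ fits, whereas RFE uses order $d$.

- (*Feature learning in kernel models*). Ruan, Liu and Jordan [5] study kernel ridge regression with learned coordinate weights. Their first variation is a quadratic form in the residuals. For the Laplace kernel, conditional negative definiteness of $|t-t'|$ makes this form a nonparametric test of relevance. For the Gaussian kernel near zero weight, it tests only linear correlation. They do not analyze RFE.

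### 1.3 Technical Contributions

Our starting idea comes from [5]. Dual coefficients play the role of residuals, so (1.2) is a finite-difference version of their first variation. We need a counterpart of conditional negative definiteness that holds at positive weights. It is the positive semidefiniteness of $k-1/m$ for some $m>0$, which is equivalent to the RKHS containing the constants. For the Laplace kernel $e^{-\beta|t-t'|}$ one can take $m=1+\beta/2$, and

$$\beta^{-1}\big(e^{-\beta|t-t'|}-1/m\big)\longrightarrow \tfrac12-|t-t'|\qquad(\beta\to0).$$

This property turns the score into a squared distance plus a term common to all features (Lemma 3). The projection involved is familiar from smoothing spline ANOVA [6].

When the constants are missing, dropping a factor of the kernel is an unbounded operation. We derive inconsistency from this by a duality argument. In the Gaussian example we compute the scores to leading order.

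### 1.4 Notation

We write $\|\cdot\|$ for RKHS norms and $|\mu|$ for the total variation norm of a measure. Set $\rho(x)=\mathbb E[Y\mid X=x]$. Constants $C$ do not depend on $n$, and "w.h.p." means with probability tending to one. For a multi-index $j$, $|j|$ is the sum of its entries.

## 2 Preliminaries

### 2.1 Product RKHS

Throughout, $k$ is a continuous, strictly positive definite kernel on $[0,1]$ with $k(t,t)=1$. Its RKHS is $H$, so $H_A=H^{\otimes A}$. We have $\|f\|_\infty\le\|f\|$, and fixing a variable does not increase the norm. Weak convergence in $H_A$ implies bounded pointwise convergence.

Put $\alpha=\sum_a\alpha_a\delta_{X^a}$ and $\hat f^{-i}=\int K_{A\setminus i}(x,\cdot)\,d\alpha(x)$. Then

$$c_i=\|\hat f\|^2-\|\hat f^{-i}\|^2 .$$

Thus RFE deletes a feature that maximizes $\|\hat f^{-i}\|$. The integral $\int g\,d\alpha$ equals $\langle g,\hat f\rangle$ for $g\in H_A$, and it equals $\langle g,\hat f^{-i}\rangle$ for $g\in H_{A\setminus i}$.

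**Example 1 (Laplace RKHS).** Let $k(t,t')=e^{-\beta|t-t'|}$. For $g\in C^2[0,1]$, integration by parts gives

$$2\beta g(t)=\int_0^1k(t,u)(\beta^2g-g'')(u)\,du+k(t,0)(\beta g-g')(0)+k(t,1)(\beta g+g')(1). \tag{2.1}$$

Applying this in each variable shows that $H_A$ contains $C^{2|A|}([0,1]^A)$. Taking $g=1$ gives

$$m:=\|1\|^2=1+\frac\beta2,\qquad \frac{\langle f,1\rangle}{m}=\int f\,d\omega\quad(f\in H),\qquad \omega=\frac{\delta_0+\delta_1+\beta\,du}{2+\beta}. \tag{2.2}$$

Here $\omega$ is a probability measure, and $m\omega$ is the known weight measure of an interval [7].

**Example 2 (Gaussian RKHS).** Let $k(t,t')=e^{-\beta(t-t')^2}$ and $y=\sqrt{2\beta}\,(t-\frac12)$. The functions $e_j=y^je^{-y^2/2}/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $H$ [8]. Expanding $e^{y^2/2}$ gives the uniformly convergent series

$$1=\sum_ja_je_j,\qquad y^2=\sum_jj\,a_je_j,\qquad a_{2l}=2^{-l}\binom{2l}{l}^{1/2},\quad a_{2l+1}=0. \tag{2.3}$$

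Since $a_{2l}^2\sim(\pi l)^{-1/2}$ is not summable, $1\notin H$, as shown in [8].

### 2.2 Support Vector Machines

Let $\mathcal R(F)=\mathbb E\,L(YF(X))$, let $\hat{\mathcal R}$ be its empirical version, and let $\mathcal R^*$ be its minimum over measurable $F$. A *Bayes function* is a function attaining $\mathcal R^*$. Equivalently, $F(X)\in I(\rho(X))$ almost surely, where the closed intervals $I(r)$ are as follows.

- For hinge loss, $I(r)=\{\operatorname{sign}r\}$ if $0<|r|<1$, and $I(0)=[-1,1]$.
- For squared hinge loss, $I(r)=\{r\}$ if $|r|<1$.
- For both losses, $I(\pm1)=\pm[1,\infty)$.

For squared hinge loss with $\|\rho\|_\infty<1$, bounding the second derivative of the conditional risk gives

$$\tfrac12(1-\|\rho\|_\infty)\,\mathbb E(F-\rho)^2\le\mathcal R(F)-\mathcal R^*\le\mathbb E(F-\rho)^2. \tag{2.4}$$

Define

$$\mathcal E(f,b)=\frac{\mathcal R(f+b)-\mathcal R^*}{\lambda}+\|f\|^2,\qquad \hat F=\hat f+\hat b,\qquad\hat{\mathcal E}=\mathcal E(\hat f,\hat b).$$

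Both labels will have positive probability, and we work on the event that both occur in the sample. The following standard bounds are proved in Appendix A.1.

**Lemma 1.** *The solution of (1.1) has the following properties.*

*(i) One can take $\alpha_a=-Y^as_a/(2n\lambda)$ with $s_a\in\partial L(Y^a\hat F(X^a))$. Moreover,*

$$\sum_a\alpha_a=0,\qquad\sum_a\alpha_a^2\le\frac1{n\lambda^2},\qquad|\alpha|\le\frac1\lambda,\qquad|\hat b|\le1+\|\hat f\|_\infty .$$

*(ii) There is $\xi=O_P(\sqrt{d/n})$, with constants independent of the kernel, such that for all $A$, $f\in H_A$ and $b$,*

$$|(\hat{\mathcal R}-\mathcal R)(f+b)|\le\xi\,(1+\|f\|+|b|)^2 .$$

*If $\xi\le\lambda/16$, then for all $g\in H_A$ and $b\in\mathbb R$,*

$$\hat{\mathcal E}\le\mathcal E(g,b)+C\frac\xi\lambda\big(1+b^2+\mathcal E(g,b)\big). \tag{2.5}$$

### 2.3 Relevant Features and Consistency

Let $\mathcal G_S$ be the RKHS of $\prod_{j\in S}(1+k(x_j,x_j'))$. It consists of sums of functions from the spaces $H_B$, $B\subset S$. If $1\in H$, then $\mathcal G_S=H_S$ as sets.

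**Definition.** A distribution is *regular* with relevant set $S$, where $\emptyset\ne S\subsetneq\{1,\dots,d\}$, if the following hold.

- **(R1)** The function $\rho$ depends only on $x_S$. Almost surely, the conditional law of $X_{S^c}$ given $X_S$ has support $[0,1]^{S^c}$.
- **(R2)** For $j\in S$, no function of $x_{S\setminus j}$ is a Bayes function.
- **(R3)** Some Bayes function belongs to $\mathcal G_S$.
- **(R4)** The Bayes function is almost surely unique.

A sequence $\lambda=\lambda_n$ is *admissible* if $\lambda\to0$ and $n\lambda^2\to\infty$. RFE is *consistent* if w.h.p. its last $|S|$ surviving features are those of $S$.

For fixed $d$, admissibility gives $\xi/\lambda=o_P(1)$. The support condition in (R1) holds whenever $X$ has a positive density on the cube. For the Laplace kernel, (R3) holds under squared hinge loss if $\rho$ is smooth. Under hinge loss, it holds if the parts of the support where $\rho>0$ and $\rho<0$ are a positive distance apart.

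## 3 The Elimination Score

We first ask what the score measures.

### 3.1 Wide Kernels

For very wide kernels, (1.2) reduces to the first variation computed in [5].

**Proposition 2.** *Use squared hinge loss, a fixed $\lambda$, and $k(t,t')=e^{-\beta|t-t'|^q}$ with $q\in\{1,2\}$. Suppose the law of $Y$ is fixed, $\beta d\to0$, and $\log d=o(n)$. Uniformly over $A$ and $i\in A$,*

$$\frac{\lambda^2}{2\beta}\,c_i=o_P(1)+\begin{cases}\int_0^1\operatorname{Cov}(Y,\mathbf 1\{X_i\le t\})^2\,dt,&q=1,\\[2pt] \operatorname{Cov}(Y,X_i)^2,&q=2.\end{cases}$$

*Proof.* Since $\sum_a\alpha_a=0$ and $|K_A-1|\le\beta d$, we have $\|\hat f\|_\infty\le\beta d/\lambda$. Lemma 1(i) then gives $n\lambda\alpha_a=Y^a-\hat b+O(\beta d)$. Summing over $a$ shows that $\hat b=\mathbb EY+o_P(1)$. Also,

$$K_A-K_{A\setminus i}=-\beta|x_i-x_i'|^q+O(\beta^2d).$$

Put $\tilde Y=Y-\mathbb EY$, and let primes denote an independent copy. The bounded differences inequality and a union bound over $i$ yield

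$$\lambda^2c_i/\beta=-\mathbb E\big[\tilde Y\tilde Y'|X_i-X_i'|^q\big]+o_P(1).$$

For $q=2$, expand the square. For $q=1$, first write $|x-x'|=\int_0^1(\mathbf 1\{x\le t\}-\mathbf 1\{x'\le t\})^2dt$. ∎

The Laplace limit is proportional to the squared martingale difference divergence of [9]. It is positive exactly when $\mathbb E[Y\mid X_i]$ is nonconstant. This regime detects main effects only. To reach interactions we need an exact formula.

### 3.2 An Exact Decomposition

Suppose $1\in H$, and put $m=\|1\|^2$. Let $P_i$ be the orthogonal projection of $H_A$ onto the functions that do not depend on $x_i$. Explicitly,

$$(P_if)(x)=m^{-1}\langle f(x_{A\setminus i},\cdot),1\rangle. \tag{3.1}$$

**Lemma 3.** *If $1\in H$, then for every sample and every $\lambda$,*

$$c_i=m\,\|\hat f-P_i\hat f\|^2-(m-1)\|\hat f\|^2 .$$

*Proof.* By the reproducing property, $\langle k(t,\cdot),1\rangle=1$. Hence $P_i\hat f=m^{-1}\hat f^{-i}\otimes1$, so $\|\hat f^{-i}\|^2=m\|P_i\hat f\|^2$. Now apply Pythagoras' theorem. ∎

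The last term does not depend on $i$. RFE therefore deletes the feature that $\hat f$ comes closest to ignoring, with distance measured in the RKHS.

## 4 Consistency I: Spaces That Contain the Constants

### 4.1 Fixed Dimension

**Theorem 4.** *Suppose $1\in H$. For either loss, every regular distribution and every admissible $\lambda$, RFE is consistent. For the Laplace kernel, (R4) is not needed.*

*Proof.* There are finitely many sets $A\supsetneq S$. It suffices to show, for each of them, that w.h.p. every feature in $A\setminus S$ scores below every feature in $S$.

**Step 1: the limit of the fit.** Let

$$\mathcal B=\{f\in H_A:\ f+b\text{ is a Bayes function for some }b\}.$$

This set is convex, and it is nonempty by (R3). It is closed because any such offset satisfies $|b|\le1+\|f\|_\infty$. Let $f_A$ be its unique element of least norm.

By (2.5), $\mathcal R(\hat F)=\mathcal R^*+o_P(1)$ and $\|\hat f\|\le\|f_A\|+o_P(1)$. Consider any deterministic sequence $(f_n,b_n)$ with

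$$\mathcal R(f_n+b_n)\to\mathcal R^*,\qquad\limsup\|f_n\|\le\|f_A\|,\qquad|b_n|\le1+\|f_n\| .$$

By bounded convergence, every weak limit point of $f_n$ lies in $\mathcal B$. Its norm is at most $\|f_A\|$, so it equals $f_A$. Weak convergence and the norm bound now give $\|f_n-f_A\|\to0$. Consequently $\|\hat f-f_A\|=o_P(1)$.

**Step 2: noise features.** Let $F=f_A+b$ be a Bayes function. By (R1) and continuity, for almost every $x_S$,

$$F(x_S,z)\in I(\rho(x_S))\quad\text{for every }z\in[0,1]^{A\setminus S}.$$

Fix $i\in A\setminus S$. Under (R4), this interval is a single point. Then $F(x_S,\cdot)$ is constant, and (3.1) leaves it unchanged. For the Laplace kernel, $P_i$ averages over $x_i$ with the probability measure $\omega$, so it preserves the interval even without (R4).

In both cases $P_if_A\in\mathcal B$. Since $\|P_if_A\|\le\|f_A\|$, we conclude that $P_if_A=f_A$.

**Step 3: relevant features.** By Step 2, $f_A$ depends only on $x_S$. By (R2), $P_jf_A\ne f_A$ for every $j\in S$. Lemma 3 and Step 1 give, for $j\in S$ and $i\in A\setminus S$,

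$$c_j-c_i\ \xrightarrow{\ P\ }\ m\|f_A-P_jf_A\|^2>0 .\qquad∎$$

**Remark.** For the Laplace kernel, the score of a noise feature tends to $-\frac\beta2\|f_A\|^2$, which is negative. The theorem concerns the signed score (1.2). A score near zero does not indicate irrelevance.

### 4.2 Growing Dimension

**Theorem 5.** *Use the Laplace kernel and squared hinge loss. Let $(X_S,Y)$ have a fixed law, and put $s=|S|$. Assume that:*

- *$\rho$ is a $C^{2s}$ function of $x_S$ that depends on each of these coordinates, and $\|\rho\|_\infty<1$;*
- *$X_S$ and the $X_i$, $i\notin S$, are mutually independent, with densities at least $c_0>0$.*

*If $\lambda=n^{-1/3}$, $\beta=n^{-1/(300s^2)}$ and $d\le\beta^{-1/5}$, then RFE is consistent.*

The exponents have not been optimized.

*Proof.* All estimates below are uniform over $A\supset S$. Put $b_0=\int\rho\,d\omega^{\otimes S}$ and $f_A=\rho-b_0\in H_A$. For large $n$ we have $m^d\le2$.

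By (2.1) and (2.2), $f_A=\int K_A(x,\cdot)\,d\mu_A(x)$ with $|\mu_A|\le C\beta^{-s}$. Hence $\|f_A\|^2=\int f_A\,d\mu_A\le C\beta^{-s}$. By the choice of $b_0$, the total mass of $\mu_A$ is $\langle f_A,1\rangle=0$.

Let $G=\hat F-\rho$. Since $\xi\beta^{-s}/\lambda=o_P(1)$, inequality (2.5) gives $\hat{\mathcal E}\le\|f_A\|^2+o_P(1)$. Together with (2.4), this shows that w.h.p.

$$\|G\|\le C\beta^{-s/2},\qquad\mathbb E|G(X)|\le C\sqrt\lambda\,\beta^{-s/2},$$

where the expectation is over a new point $X$. It also gives

$$\|\hat f-f_A\|^2=\|\hat f\|^2-\|f_A\|^2-2\int G\,d\mu_A\le o_P(1)+C\beta^{-s}\|G\|_\infty. \tag{4.1}$$

We bound $G(x)$ at an arbitrary point. Let $\nu_j$ be Lebesgue measure on $[0,1]$ for $j\in S$, and the law of $X_j$ otherwise. Let $\sigma_j$ be uniform on a subinterval of $[0,1]$ that contains $x_j$ and has length $\delta=\beta^{4s}$. Since $\|K_A(x,\cdot)-K_A(x',\cdot)\|^2\le2\beta\|x-x'\|_1$,

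$$\Big|G(x)-\int G\,d\textstyle\bigotimes_j\sigma_j\Big|\le\sqrt\delta\,\|G\| .$$

Expand

$$\textstyle\bigotimes_j\sigma_j=\sum_{B\subset A}\ \bigotimes_{j\in B}(\sigma_j-\nu_j)\otimes\bigotimes_{j\in A\setminus B}\nu_j .$$

The integral of $G$ against the term $B$ has two bounds in absolute value:

- It is at most $(2\beta)^{|B|/2}\|G\|$, because $\sigma_j-\nu_j$ and $\nu_j$ have norms at most $\sqrt{2\beta}$ and $1$ as functionals on $H$.
- It is at most $c_0^{-1}(c_0\delta)^{-|B|}\,\mathbb E|G(X)|$, by comparing densities.

Use the first bound for $|B|>8s$ and the second for $|B|\le8s$. For large $n$ we have $d\sqrt{2\beta}\le\beta^{1/4}$ and $1+d/(c_0\delta)\le\beta^{-5s}$. Therefore

$$\|G\|_\infty\le C\beta^{2s}\|G\|+C\beta^{-40s^2}\,\mathbb E|G(X)| .$$

Substituting in (4.1) yields

$$\|\hat f-f_A\|^2\le o_P(1)+C\beta^{s/2}+C\beta^{-42s^2}n^{-1/6}=o_P(1).$$

For $i\notin S$ we have $P_if_A=f_A$. For $j\in S$, the norm $\|f_A-P_jf_A\|\ge\|f_A-P_jf_A\|_\infty$ is at least half the largest oscillation of $\rho$ in $x_j$, which is a fixed positive number. Lemma 3 completes the proof. ∎

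## 5 Consistency II: Spaces That Omit the Constants

We now ask whether the hypothesis $1\in H$ can be removed.

### 5.1 A General Obstruction

**Theorem 6.** *Suppose $1\notin H$, and use either loss. There is a regular distribution with $d=3$, $S=\{1,2\}$ and $X_3$ independent of $(X_1,X_2,Y)$ such that, for every admissible $\lambda$, the first deleted feature is relevant w.h.p.*

*Proof.* **Step 1: the relevant features.** Let $X_1$ be uniform on $\{0,\frac12,1\}$.

- If $X_1\in\{0,1\}$, let $X_2$ be uniform on $[0,1]$, and set $\rho=X_1-\frac12$.
- If $X_1=\frac12$, let $X_2$ be uniform on $\{0,1\}$, and set $\rho=X_2-\frac12$.

The unique Bayes function is $F_*=\theta\rho$, where $\theta=2$ for hinge loss and $\theta=1$ for squared hinge loss. By strict positive definiteness, there are $u,v\in H$ whose values at $0,\frac12,1$ are $(-\frac\theta2,0,\frac\theta2)$ and $(0,1,0)$. On the support,

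$$F_*(x)=u(x_1)+v(x_1)u(x_2). \tag{5.1}$$

Thus (R2)–(R4) hold.

Put $\Lambda(\lambda)=\frac12\inf\{\mathcal E(g,b):g\in H_S,\ b\in\mathbb R\}$. We claim that $\Lambda(\lambda)\to\infty$ as $\lambda\to0$. Otherwise there is a bounded sequence $g_n$ with $\mathcal R(g_n+b_n)\to\mathcal R^*$. The $b_n$ are bounded because both labels have positive probability. Passing to a weak limit gives a Bayes function $g+b$ with $g\in H_S$. Then $g(1,\cdot)-g(0,\cdot)\equiv\theta$ belongs to $H$, a contradiction.

**Step 2: the noise feature.** Enumerate the rationals of $[0,1]$ as $z_1,z_2,\dots$. Choose $\phi_l\in H$ equal to $1$ at $z_1,\dots,z_l$, and put $M_l=\|\phi_l\|\ge1$. Choose a strictly decreasing sequence $\tau_l\to0$ such that $\Lambda(\lambda)\ge lM_l^4$ whenever $\lambda\le\tau_l$.

Let $X_3$ be independent of $(X_1,X_2,Y)$, give positive mass to every $z_l$, and satisfy

$$\mathbb P(X_3\notin\{z_1,\dots,z_l\})\le\min\Big\{\frac12,\Big(\frac{\tau_{l+1}}{lM_l}\Big)^2\Big\}\qquad(l\ge1).$$

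Then (R1) holds. For large $n$, define $l=l_n\to\infty$ by $\tau_{l+1}<\lambda\le\tau_l$. Restricting $\hat f$ to $x_3=z_1$, which has probability at least $\frac12$, shows that

$$\hat{\mathcal E}\ge\Lambda(\lambda)\ge lM_l^4. \tag{5.2}$$

By Lemma 1(i) and Cauchy–Schwarz, the sum of $|\alpha_a|$ over any $n'$ sample points is at most $\sqrt{n'/n}/\lambda$. Apply this to the points with $X_3^a\notin\{z_1,\dots,z_l\}$, and bound their number by Markov's inequality. Since $|1-\phi_l|\le2M_l$, we obtain

$$\big|(1-\phi_l(x_3))\,\alpha\big|=O_P(1/l)=o_P(1). \tag{5.3}$$

**Step 3: comparison of scores.** For $g\in H_S$ with $\|g\|\le1$, (5.3) gives $\int g\,d\alpha=\langle g\otimes\phi_l,\hat f\rangle+o_P(1)$, uniformly in $g$. Hence

$$\|\hat f^{-3}\|\le M_l\hat{\mathcal E}^{1/2}+o_P(1). \tag{5.4}$$

Next, the subgradient inequality reads

$$\hat{\mathcal R}(F_*)\ge\hat{\mathcal R}(\hat F)-2\lambda\int(F_*-\hat F)\,d\alpha .$$

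Here $\int\hat F\,d\alpha=\|\hat f\|^2$ and $\hat{\mathcal R}(F_*)=\mathcal R^*+O_P(n^{-1/2})$. By Lemma 1(ii) and (5.2), w.h.p.

$$\int F_*\,d\alpha\ge\tfrac12\hat{\mathcal E}-o_P(1)\,(1+\hat{\mathcal E})\ge\tfrac13\hat{\mathcal E}.$$

On the other hand, (5.1) and (5.3) give

$$\int F_*\,d\alpha=\langle u\otimes\phi_l,\hat f^{-2}\rangle+\langle v\otimes u\otimes\phi_l,\hat f\rangle+o_P(1)\le CM_l\big(\|\hat f^{-2}\|+\hat{\mathcal E}^{1/2}\big)+o_P(1).$$

Combining these two bounds with (5.2),

$$\|\hat f^{-2}\|\ge\Big(\frac{\sqrt l}{3C}-1\Big)M_l\hat{\mathcal E}^{1/2}-o_P(1).$$

W.h.p. this exceeds (5.4). Then $c_2<c_3$, so feature 3 is not the one deleted. ∎

Theorems 4 and 6 give the characterization.

**Corollary 7.** *Fix $k$, either loss, and an admissible sequence $\lambda$. RFE is consistent for every regular distribution if and only if $1\in H$. This condition holds for every Laplace kernel and fails for every Gaussian kernel.*

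### 5.2 The Gaussian Kernel with Uniform Features

The noise distribution in Theorem 6 is tailored to the kernel. The Gaussian kernel also fails on an ordinary example, the same one for all bandwidths.

**Theorem 8.** *Let $X$ be uniform on $[0,1]^3$, and let*

$$\rho(x)=(x_1-\tfrac12)^2-\tfrac14(x_2-\tfrac12)^2 .$$

*Use squared hinge loss and the Gaussian kernel with any fixed $\beta>0$. For every admissible $\lambda$, w.h.p. $c_2<c_3$. Thus the first deleted feature is relevant.*

By Theorem 4, every Laplace kernel succeeds on this distribution.

We use the product basis $e_j=e_{j_1}\otimes e_{j_2}\otimes e_{j_3}$ from Example 2, and write $a_j=a_{j_1}a_{j_2}a_{j_3}$. Stirling's formula gives, for $D\ge1$,

$$\sum_{|j|>D}(1+|j|)\|e_j\|_\infty\le C^DD^{-D/2}. \tag{5.5}$$

Define a linear map by $\Gamma_ie_j=a_{j_i}e_{j_{-i}}$, where $j_{-i}$ omits the entry $j_i$. The coefficients of $\hat f$ are $\int e_j\,d\alpha$, so (2.3) shows that $\hat f^{-i}=\Gamma_i\hat f$.

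Put $b_M=3M/(20\beta)$. By (2.3), truncating the series of $\rho-b_M$ at degree $2M$ gives

$$g_M=\frac1\beta\sum_{|l|\le M}\Big(l_1-\frac{l_2}4-\frac{3M}{20}\Big)a_{2l}\,e_{2l}.$$

The next lemma is proved in Appendix A.2.

**Lemma 9.** *The function $g_M$ is orthogonal to $\sum_{|l|\le M}a_{2l}e_{2l}$. There are $\kappa,\kappa'>0$ such that, as $M\to\infty$,*

$$\|g_M\|^2\sim\kappa M^{7/2},\qquad\|\Gamma_2g_M\|^2\sim792\,\kappa'M^4,\qquad\|\Gamma_3g_M\|^2\sim787\,\kappa'M^4 .$$

*Proof of Theorem 8.* Let $N$ be the largest integer with $N^{2N}\le1/\lambda$, so that $\lambda=N^{-(2+o(1))N}$. Fix $\delta\in(0,\frac12)$. The constants $C$ below do not depend on $\delta$.

**Step 1: an upper bound.** Let $M'=\lceil(1+\delta)N\rceil$. By (5.5), $\|g_{M'}+b_{M'}-\rho\|_\infty^2=o(\lambda)$. Use this competitor in (2.5), together with (2.4) and Lemma 9. W.h.p.,

$$\|\hat f\|^2\le\kappa\big((1+2\delta)N\big)^{7/2},\qquad\|\hat F-\rho\|_{L^2}\le N^{2-N},\qquad|\hat b|\le N^2 .$$

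We work on this event.

**Step 2: the low-degree coefficients.** Write $\hat F-\rho=\sum_jG_je_j$, so that $|G_j|\le CN^2(1+|j|)$. By (5.5) and Step 1, the polynomial

$$Q(y)=\sum_{|j|\le2N}G_j\,\frac{y^j}{\sqrt{j!}}$$

has $L^2$ norm at most $N^{-(1-o(1))N}$ on the rescaled cube. On a fixed cube, the monomial coefficients of a polynomial of degree at most $D$, for $D\ge1$, are bounded by $C^D$ times its $L^2$ norm. This follows by expanding in Legendre polynomials. Hence

$$|G_j|\le\sqrt{j!}\;N^{-(1-o(1))N}\qquad(|j|\le2N).$$

Let $M=\lfloor(1-\delta)N\rfloor$. For $|j|\le2M$ and large $N$, it follows that $|G_j|\le N^{-\delta N/2}$. Up to these errors, the part of $\hat f$ of degree at most $2M$ equals

$$g_M+(b_M-\hat b)\sum_{|l|\le M}a_{2l}e_{2l}.$$

The orthogonality in Lemma 9 gives $\langle\hat f,g_M\rangle=\|g_M\|^2+o(1)$. Therefore, for large $N$,

$$\|\hat f-g_M\|^2=\|\hat f\|^2-\|g_M\|^2+o(1)\le C\delta N^{7/2}. \tag{5.6}$$

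**Step 3: the scores.** The map $\Gamma_i$ is unbounded, so we split at degree $5N$. The $j$th coefficient of $\hat f$ is at most $\|e_j\|_\infty/\lambda$ in absolute value. By (5.5), these bounds sum to $o(1)$ over $|j|>5N$. As $\|\Gamma_ie_j\|\le1$, that part contributes $o(1)$ to $\Gamma_i\hat f$.

On degrees at most $5N$, Cauchy–Schwarz bounds the squared operator norm of $\Gamma_i$ by $\sum_{r=0}^{5N}a_r^2\le C\sqrt N$. With (5.6),

$$\|\hat f^{-i}-\Gamma_ig_M\|^2\le C\delta N^4 .$$

Since $\delta$ is arbitrary, Lemma 9 yields

$$N^{-4}(c_3-c_2)=N^{-4}\big(\|\hat f^{-2}\|^2-\|\hat f^{-3}\|^2\big)\ \xrightarrow{\ P\ }\ 5\kappa'>0 .\qquad∎$$

## 6 Shrinking Bandwidths

Can the Gaussian kernel be rescued by letting it vary with $n$? A narrow kernel approximates the constants exponentially well, and this suffices. The argument also removes (R3).

Let $k(t,t')=\psi((t-t')/h)$, with $\psi(t)=e^{-|t|}$ or $e^{-t^2}$. Put $F_*=\operatorname{sign}\rho$ for hinge loss and $F_*=\rho$ for squared hinge loss.

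**Theorem 10.** *Assume (R1) and (R2), and let $X$ have a bounded density that is positive almost everywhere on the cube. For hinge loss, assume $\rho\ne0$ almost everywhere. Suppose that $F_*$, extended by zero to $\mathbb R^S$, satisfies*

$$\|F_*(\cdot+u)-F_*\|_{L^1}\le C\|u\|_1^{\gamma}$$

*for all $u$ and some $\gamma\in(0,1]$. If $\lambda$ is admissible and the fit on $A$ uses $h=(\lambda\log(1/\lambda))^{1/|A|}$, then RFE is consistent.*

For hinge loss, the regularity condition holds whenever the decision boundary has upper box dimension less than $|S|$. The tuning does not use $\gamma$.

*Proof.* Fix $A\supsetneq S$. Put $p=|A|$, $v=h\int\psi$ and $\tau=\lambda v^{-p}\asymp1/\log(1/\lambda)$.

For $B\subset A$, the normalized kernel $\bar K_B=v^{-|B|}K_B$ is an approximate identity on $\mathbb R^B$. Write $\|\cdot\|_*$ for its RKHS norm, so that $\|f\|_*^2=v^{|B|}\|f\|^2$. The Fourier transform of $\bar K_A$ takes values in $[0,1]$, which gives $\|\hat f\|_{L^2}\le\|\hat f\|_*$.

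Let $b_0$ be the Lebesgue mean of $F_*$ on $[0,1]^A$. Put $\phi=(F_*-b_0)\mathbf 1_{[0,1]^A}$ and $g=\bar K_A*\phi$. Then

$$\|g\|_*^2=\int\phi g\to\|\phi\|_{L^2}^2,\qquad\mathcal R(g+b_0)-\mathcal R^*\le C\|g-\phi\|_{L^1}=O(h^\gamma)=o(\tau).$$

Multiplying (2.5) by $v^p$ yields

$$\frac{\mathcal R(\hat F)-\mathcal R^*}{\tau}+\|\hat f\|_*^2\le\|\phi\|_{L^2}^2+o_P(1). \tag{6.1}$$

**Step 1: convergence of the fit.** Since $L(u)\ge(-u)_+$,

$$\mathcal R(\hat F)\ge|\hat b|\min_y\mathbb P(Y=y)-\mathbb E|\hat f(X)| .$$

So w.h.p. $\hat b$ is bounded, and $\hat F$ is bounded in $L^2([0,1]^A)$.

By (6.1) the excess risk tends to zero in probability. As the density is positive, $\operatorname{dist}(\hat F,I(\rho))$ tends to zero in Lebesgue measure, in probability. The $L^2$ bound upgrades this to convergence in $L^1$.

For almost every $x$ and every $t\in I(\rho(x))$, we have $t\phi(x)\ge F_*(x)\phi(x)$. Indeed $t=F_*(x)$ unless $\rho(x)=\pm1$, and in that case $\pm t\ge1$ and $\pm\phi(x)\ge0$. Using $\int\phi=0$, we obtain

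$$\langle\hat f,g\rangle_*=\int\hat F\phi\ge\|\phi\|_{L^2}^2-o_P(1).$$

With (6.1), this gives $\|\hat f-g\|_*=o_P(1)$.

**Step 2: convergence of the scores.** Write $\hat f-g=\bar K_A*\mu$, where $\mu=v^p\alpha-\phi\,dx$ and $|\mu|\le\tau^{-1}+2$. Let $\chi=\bar K_{\{i\}}*\mathbf 1_{[-1,2]}$. Then $\|\chi\|_*^2\le3$, and for small $h$ we have $|1-\chi|\le e^{-1/h}$ on $[0,1]$.

If $w\in H_{A\setminus i}$ and $\|w\|_*\le1$, then $\|w\|_\infty\le v^{-(p-1)/2}$. Writing $w=w\chi+w(1-\chi)$ gives

$$\Big|\int w\,d\mu\Big|\le\sqrt3\,\|\hat f-g\|_*+v^{-(p-1)/2}e^{-1/h}|\mu|=o_P(1),$$

uniformly in $w$. With $\phi_i=\int\phi\,dx_i$, this says that $\|v\hat f^{-i}-\bar K_{A\setminus i}*\phi_i\|_*=o_P(1)$. Therefore

$$v^{p+1}\|\hat f^{-i}\|^2\ \xrightarrow{\ P\ }\ \int\phi_i^2=\|\phi\|_{L^2}^2-\int_{[0,1]^A}(\phi-\phi_i)^2 .$$

The last integral is the unnormalized total Sobol' index [10] of $F_*$ under Lebesgue measure. It vanishes for $i\notin S$, and it is positive for $i\in S$ by (R2). A union bound over $A$ finishes the proof. ∎

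## 7 Open Problems

- (*Hinge loss with a continuous design*). Theorem 6 covers hinge loss but uses an atomic noise distribution. Does an analogue of Theorem 8 hold for hinge loss?

- (*More features than samples*). Proposition 2 allows $\log d=o(n)$ but detects only main effects. Theorem 5 detects interactions but requires $d$ to be a small power of $n$. What is the sharp sample size between these regimes?

- (*Data-driven tuning*). Are the parameters chosen by cross-validation also suitable for elimination?

## A Proofs

### A.1 Proof of Lemma 1

(i) The formula for $\alpha_a$ and the identity $\sum_a\alpha_a=0$ are the optimality conditions for (1.1). The scores do not depend on the choice of dual solution. Indeed $\hat f$ is unique, and by strict positive definiteness it determines the marginal of $\alpha$ on the coordinates in $A$.

For hinge loss, $|s_a|\le1$. For squared hinge loss, $n^{-1}\sum_as_a^2=4\hat{\mathcal R}(\hat F)\le4\hat{\mathcal R}(0)=4$. This bounds $\sum_a\alpha_a^2$, and Cauchy–Schwarz bounds $|\alpha|$.

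If $b>1+\|f\|_\infty$, decreasing $b$ slightly leaves the loss of every positive example at zero and lowers the loss of every negative example. The case $b<-1-\|f\|_\infty$ is symmetric.

(ii) Write $L(u)=(1-u)_+^e$ with $e\in\{1,2\}$, and put $r=1+\|f\|+|b|$. In $\mathbb R\oplus H_A\oplus\mathbb R$, set

$$w=(1,f,b)/r,\qquad Z=(1,-YK_A(X,\cdot),-Y).$$

Then $L(Y(f(X)+b))=r^e\langle w,Z\rangle_+^e$, with $\|w\|\le1$, $\|Z\|=\sqrt3$ and $|\langle w,Z\rangle|\le1$.

Let $\xi_A$ be the supremum, over such $w$, of the absolute difference between the empirical and population means of $\langle w,Z\rangle_+^e$. The map $t\mapsto t_+^e$ is 2-Lipschitz on $[-1,1]$. Symmetrization and contraction therefore give $\mathbb E\xi_A\le C/\sqrt n$. The bounded differences inequality and a union bound over the $2^d$ sets give $\xi:=\max_A\xi_A=O_P(\sqrt{d/n})$.

Finally, optimality of $(\hat f,\hat b)$ and the bound on $\hat b$ yield

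$$\hat{\mathcal E}\le\mathcal E(g,b)+\frac\xi\lambda\Big[8(1+\hat{\mathcal E})+3\big(1+b^2+\mathcal E(g,b)\big)\Big].$$

Rearranging proves (2.5). ∎

### A.2 Proof of Lemma 9

Put $p_l=a_{2l}^2$ for integers $l\ge0$. Then

$$\sum_lp_lz^l=(1-z)^{-1/2},\qquad\sum_ll\,p_lz^l=\tfrac z2(1-z)^{-3/2}.$$

Let $\sigma_R=\sum_{l\le R}p_l$. Comparing coefficients of generating functions gives

$$\sum_{l\le R}l\,p_l=\frac R3\,\sigma_R,\qquad\sum_{|l|\le M}l_1\,p_{l_1}p_{l_2}p_{l_3}=\frac M5\sum_{|l|\le M}p_{l_1}p_{l_2}p_{l_3}.$$

The second identity proves the orthogonality, because $\frac15-\frac1{20}=\frac3{20}$.

The measures $M^{-1/2}\sum_{l\le M}p_l\delta_{l/M}$ converge weakly to $(\pi t)^{-1/2}dt$ on $[0,1]$. Taking threefold products gives $\|g_M\|^2\sim\kappa M^{7/2}$ with $\kappa>0$.

By the first identity,

$$\beta^2\|\Gamma_2g_M\|^2=\sum_{l_1+l_3+R=M}p_{l_1}p_{l_3}\sigma_R^2\Big(l_1-\frac R{12}-\frac{3M}{20}\Big)^2,$$

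$$\beta^2\|\Gamma_3g_M\|^2=\sum_{l_1+l_2+R=M}p_{l_1}p_{l_2}\sigma_R^2\Big(l_1-\frac{l_2}4-\frac{3M}{20}\Big)^2 .$$

Since $\sigma_R^2\sim4R/\pi$, the weights in both sums have total mass asymptotic to the same positive multiple of $M^2$. After normalizing the weights and dividing the indices by $M$, they converge to the Dirichlet$(\frac12,\frac12,2)$ law. If $(U,V,W)$ has this law, then

$$\mathbb EU=\mathbb EV=\tfrac16,\quad\mathbb EW=\tfrac23,\quad\mathbb EU^2=\mathbb EV^2=\tfrac1{16},\quad\mathbb EUV=\tfrac1{48},\quad\mathbb EUW=\tfrac1{12},\quad\mathbb EW^2=\tfrac12 .$$

Consequently,

$$\mathbb E\Big(U-\frac W{12}-\frac3{20}\Big)^2=\frac{792}{19200},\qquad\mathbb E\Big(U-\frac V4-\frac3{20}\Big)^2=\frac{787}{19200},$$

which proves the last two asymptotics. ∎
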